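# Universality of quasipolyhedral functions of two variables

Claude

*Autonomous unpublished manuscript*

We determine the cones formed by the convex functions that are affine on the linearity cells of a given finite-valued quasipolyhedral function. Modulo affine functions and up to isomorphism, they are exactly the closed convex cones in $\mathbb R_+^{\mathbb N}$, and each non-zero one comes from a co-finite function of two variables. In particular, such a function need not be a countable sum of indecomposable ones. We also study which triangulations of the plane, with prescribed vertices, consist of the linearity cells of a convex function. Among the triangulations assembled from a fixed finite set of square tiles, those with this property form a complete analytic set. Hence no Borel criterion, and no theorem of the alternative with a Borel condition on the multipliers, decides whether prescribed slopes and active index sets belong to a locally polyhedral representation.

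**Keywords:** Quasipolyhedral functions; Locally polyhedral systems; Type cone; Regular triangulations; Theorems of the alternative; Analytic sets.

**Mathematics Subject Classification 2020:** 52A41; 90C34; 52C20; 03E15.

## 1. Introduction

This paper concerns the relationship between a quasipolyhedral function and the regions on which it is affine. We begin with the notions involved.

A convex function $f:\mathbb R^n\to\mathbb R$ is *quasipolyhedral* if its epigraph meets each polytope in a polytope or not at all. Sets with this property go back to Klee [9]. Fajardo, López and Puente [6] showed that $f$ is quasipolyhedral exactly when $\operatorname{epi}f$ is the solution set of a system

$$\sigma=\{\langle a_t,x\rangle-x_{n+1}\le b_t,\ t\in T\}\tag{1}$$

that is *locally polyhedral* (LOP) in the sense of [1]. They also proved that conjugation preserves the class of finite-valued quasipolyhedral functions which are *co-finite*, that is, which grow superlinearly along every half-line.

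The *cells* of $f$ are the sets with non-empty interior of the form $\{f=\ell\}$, where $\ell$ is an affine minorant of $f$. The convex functions that are affine on every cell, taken modulo affine functions, form the *type cone* of $f$. It is the analogue of the closed type cone of a polytope [12].

Two facts are basic when there are finitely many cells. First, the type cone is polyhedral, so that $f$ is a finite sum of indecomposable functions. Second, a subdivision consists of the cells of a convex function if and only if a finite linear system is solvable, and a negative answer is certified by Farkas multipliers [2, 5]. Such subdivisions are called *regular*, and are also known as power diagrams or Laguerre tessellations. Our goal is to find what becomes of these two facts for quasipolyhedral functions. Both fail in the strongest possible way as soon as $n=2$.

Section 2 recalls Maxwell's correspondence between convex functions and stresses [11]. Its extension to infinite complexes is treated in [16].

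Section 3 classifies the type cones: they are all the closed convex cones in $\mathbb R_+^{\mathbb N}$, and co-finite functions of two variables give every non-zero one (Theorem 3.1). Johansen [7] and Bronshtein [4] proved that the extreme rays are dense in the cone of convex functions of two or more variables. Our result concerns the other faces of that cone. Modulo affine functions, every metrizable compact convex set is the base of a closed face. Section 4 applies this to decomposition into summands.

Section 5 shows that triangulations assembled from finitely many tiles can express any locally finite homogeneous system of strict linear inequalities with integer coefficients and positive unknowns. Encoding arithmetic in polyhedra is the idea behind the universality theorems of Mnëv and Richter-Gebert (see [14]). Those theorems concern finite combinatorial types with free coordinates, and they do not hold for three-dimensional polytopes. Here the coordinates are prescribed and the epigraphs are three-dimensional. Finite cable webs that support only prescribed loads are designed in [3], and drawing gates and wires on a grid is a standard device in complexity theory.

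Section 6 deals with the recognition problem. For $n\ge3$, every normal (simple) tessellation of $\mathbb R^n$ is regular [2, 10]. In contrast, the regular members of our family of plane triangulations form a complete analytic set (Theorem 6.1). Regularity therefore cannot be tested on bounded regions, and non-regularity cannot always be certified by multipliers subject to a Borel condition, even infinitely many of them. The conjugacy theorem of [6] carries these conclusions over to the systems (1).

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and give $\mathbb R^{\mathbb N}$ the product topology. Its continuous linear functionals depend on finitely many coordinates. Two convex cones are *isomorphic* if there is an additive, positively homogeneous homeomorphism between them.

By [6, Proposition 4.2], a finite-valued convex function is quasipolyhedral if and only if it is a maximum of finitely many affine functions on each compact set. Its cells then form a locally finite, hence countable, cover of $\mathbb R^n$.

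**Definition 2.1** Let $f:\mathbb R^n\to\mathbb R$ be quasipolyhedral, and fix a cell $\Delta_0$. The *type cone* $\mathcal K(f)$ consists of the convex functions $g:\mathbb R^n\to\mathbb R$ that are affine on each cell of $f$ and vanish on $\Delta_0$. It carries the topology of pointwise convergence.

The members of $\mathcal K(f)$ are non-negative and quasipolyhedral. Another choice of $\Delta_0$ gives an isomorphic cone.

**Definition 2.2** A *tessellation* is a locally finite face-to-face cover $\mathcal P$ of $\mathbb R^2$ by compact convex polygons. It is *regular* if it is the family of cells of a finite-valued convex function, which is then called a *lifting* of $\mathcal P$.

A *stress* on $\mathcal P$ assigns to each edge $e$ a weight $w_e\ge0$ so that, at every vertex $v$,

$$\sum_{e\ni v}w_eu_{v,e}=0,\tag{2}$$

where $u_{v,e}$ is the unit vector from $v$ along $e$. We call $w_eu_{v,e}$ the *force* of $e$ at $v$. The stress is *positive* if all its weights are positive.

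The next lemma is classical [11, 16]. We include the short proof.

**Lemma 2.1** *The convex functions that are affine on each polygon of $\mathcal P$ and vanish on a fixed polygon form a cone isomorphic to the cone of stresses. The weight $w_e$ is the length of the jump of the gradient across $e$. Liftings correspond to positive stresses.*

*Proof.* On crossing $e$, the affine expression of such a function increases by $w_e\ell_e$. Here $w_e\ge0$, and $\ell_e$ is the signed distance to the line of $e$, positive on the side entered. Around a vertex $v$, these increments add up to an affine function that vanishes at $v$. Its gradient is the left-hand side of (2) rotated through a right angle. Hence (2) holds.

Conversely, (2) and simple connectedness of the plane make the sum of the increments along a path depend only on its ends. This defines a continuous function that is affine on each polygon. Its slope is non-decreasing on every line avoiding the vertices, so it is convex.

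Each weight is a finite linear combination of values of the function, and vice versa, which gives continuity in both directions. Finally, a cell is a convex union of polygons. It contains more than one exactly when it contains both sides of an edge, which then has weight zero. ■

## 3. Type cone of a quasipolyhedral function

**Proposition 3.1** *The type cone of a finite-valued quasipolyhedral function on $\mathbb R^n$ is isomorphic to a closed convex cone in $\mathbb R_+^{\mathbb N}$.*

*Proof.* Take a sequence $(z_i)$ containing $n+1$ affinely independent points of every cell, and consider the injective map $g\mapsto(g(z_i))_i$. If a sequence in $\mathcal K(f)$ converges at all the $z_i$, its affine pieces converge on every cell. It therefore converges pointwise to a member of $\mathcal K(f)$. So the image is closed and the inverse map is continuous. ■

For $n=1$ the jumps of the derivative are independent, and the type cone is a product of half-lines. For $n=2$ there is no restriction beyond Proposition 3.1.

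**Theorem 3.1** *Every closed convex cone $K\ne\{0\}$ in $\mathbb R_+^{\mathbb N}$ is isomorphic to the type cone of a co-finite quasipolyhedral function $f:\mathbb R^2\to\mathbb R$. The isomorphism can be chosen so that each $x\in K$ with $x_1>0$ corresponds to a co-finite function.*

*Proof. Step 1: a description of $K$.* Let $I$ be the set of coordinates that do not vanish identically on $K$, and regard $K$ as a cone in $\mathbb R_+^I$. If $1\notin I$ the last assertion is empty, so after renumbering we may assume $1\in I$. By separation and the Lindelöf property,

$$K=\{x\in\mathbb R_+^I\mid\psi_k(x)\ge0\text{ for all }k\}$$

for countably many finitely supported linear functionals $\psi_k$.

Consider the coordinates, together with those $\psi_k$ that do not vanish identically on $K$. For the $m$-th of these functionals choose $x^{(m)}\in K$ at which it is positive. Take $\varepsilon_m>0$ with $\varepsilon_mx^{(m)}_i\le2^{-m}$ for $i\le m$. Then $\bar x=\sum_m\varepsilon_mx^{(m)}$ belongs to $K$, and all these functionals are positive at $\bar x$.

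Discard the $\psi_k$ without a negative coefficient, since they are redundant. Each remaining one also has a positive coefficient, because $\psi_k(\bar x)\ge0$.

Choose $\iota:\mathbb Z\to I$ with $\iota(0)=1$ and with every fibre unbounded above and below. Impose on $y\in\mathbb R_+^{\mathbb Z}$ the following constraints:

- $y_j-y_{j'}=0$ whenever $j<j'$ and $\iota(j)=\iota(j')$.
- For each $k$, the equation $\psi_k=0$ if $\psi_k$ vanishes on $K$, and the inequality $\psi_k\ge0$ otherwise. Here each $x_i$ is replaced by some $y_j$ with $\iota(j)=i$, chosen so that the indices with positive coefficients precede those with negative coefficients.

The solutions are the vectors $y=(x_{\iota(j)})_j$ with $x\in K$.

Number these constraints by the odd integers $r$, and for every even $r\in\mathbb Z$ add the constraint $y_0\ge0$. Write the left-hand side of constraint $r$ as $\sum_{j\in J_r}c_{rj}y_j$, with $J_r$ finite and $c_{rj}\neq0$. After rescaling the odd constraints, $|c_{rj}|\le1/(1+|j|)$. The vector $\bar y$ associated with $\bar x$ has positive entries and satisfies all the inequalities strictly.

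*Step 2: a plane graph.* For each $r$ choose distinct numbers $\delta_{rj}\in\,]0,1/2[$, $j\in J_r$. In coordinates $(\xi,\eta)$, let $\Gamma_j$ be the polygonal curve $\xi=\gamma_j(\eta)$, where

$$\gamma_j(\eta)=j+\frac12\sum_{r:\,j\in J_r}c_{rj}\max\{0,\ \delta_{rj}-|\eta-r|\}.$$

We have $|\gamma_j-j|<1/4$, so the curves are disjoint, and $|\gamma_j'|\le1/(2+2|j|)$. The slope $\gamma_j'$ jumps by $-c_{rj}$ at $\eta=r$ and by $c_{rj}/2$ at $\eta=r\pm\delta_{rj}$.

Add the following horizontal pieces:

- At height $r$, a piece starting on $\Gamma_{\min J_r}$ and running to the right. It ends on $\Gamma_{\max J_r}$ if constraint $r$ is an equation, and it is a half-line otherwise.
- At each height $r\pm\delta_{rj}$, a half-line starting on $\Gamma_j$. It runs to the left if $c_{rj}>0$ and to the right if $c_{rj}<0$.

The heights are distinct and locally finite. We obtain a locally finite plane graph whose vertices are the points where a horizontal piece meets a curve. Every corner of a curve is a vertex.

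*Step 3: the stresses.* The vertical part of (2) says that the vertical component of the force has a constant absolute value $y_j\ge0$ along $\Gamma_j$. At a vertex of $\Gamma_j$ where $\gamma_j'$ jumps by $\kappa$, the horizontal part says

$$h^+-h^-=-\kappa y_j.$$

Here $h^-$ and $h^+$ are the weights of the horizontal edges on the left and right, and an absent edge counts as zero.

Thus the half-lines at heights $r\pm\delta_{rj}$ have constant weight $|c_{rj}|y_j/2$, and impose no condition. The piece at height $r$ has weight

$$\sum_{l\in J_r,\ l\le j}c_{rl}y_l\tag{3}$$

between $\Gamma_j$ and $\Gamma_{j+1}$. If the piece is a segment, equilibrium at its right end is precisely equation $r$. If it is a half-line, non-negativity of its eventual weight is precisely inequality $r$.

The sums (3) first increase and then decrease with $j$. So they are all non-negative once constraint $r$ holds. It follows that the cone of non-negative solutions of (2) is isomorphic to $K$. For $y=\bar y$ the monotonicity is strict at each index of $J_r$, and every edge has positive weight.

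*Step 4: the function.* Each even $r$ supplies a horizontal edge across the strip between $\Gamma_j$ and $\Gamma_{j+1}$, at height $r$ if $j\ge0$ and at height $r+\delta_{r0}$ if $j<0$. Hence the faces of the graph are bounded simple polygons.

At each vertex the edges are not all parallel, and they satisfy (2) with positive weights. All angles between consecutive edges are therefore smaller than $\pi$. So the faces are convex and form a tessellation. By Lemma 2.1, $\bar y$ defines a lifting $f$, and $\mathcal K(f)$ is isomorphic to $K$.

Let $g\in\mathcal K(f)$ correspond to a point with $x_1>0$, and let $d=(d_1,d_2)\neq0$. Suppose $d_1\ne0$. A half-line of direction $d$ avoiding the vertices crosses infinitely many curves $\Gamma_j$ with $\iota(j)=1$. At such a crossing the derivative of $g$ along $d$ increases by $x_1|d_1-\gamma_j'd_2|$, which is at least $x_1|d_1|/2$ for large $|j|$. If $d_1=0$, use the line $\xi=1/2$, which crosses an edge of weight $x_1$ at every even height.

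In both cases the derivative tends to $+\infty$. The asymptotic slope of a finite convex function is the same on all half-lines of a given direction, so $g$ is co-finite. This applies in particular to $f$. ■

**Corollary 3.1** *Every non-empty metrizable compact convex subset of a locally convex space is affinely homeomorphic to a base of the type cone of a co-finite quasipolyhedral function on $\mathbb R^2$.*

*Proof.* A countable separating family of continuous affine functions identifies the set with a compact convex $Z\subset[0,1]^{\mathbb N}$. Apply Theorem 3.1 to the closed cone $\{\lambda(1,z)\mid\lambda\ge0,\ z\in Z\}$. ■

**Remark 3.1** Adding variables on which $f$ does not depend leaves its type cone unchanged, because a convex function that is affine along one line is affine with the same slope along all parallel lines. The zero cone comes from the affine functions. Thus, for every $n\ge2$, the type cones of finite-valued quasipolyhedral functions on $\mathbb R^n$ are exactly those allowed by Proposition 3.1. Co-finiteness is asserted only for $n=2$.

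## 4. Summands of a quasipolyhedral function

A convex function $g$ is a *summand* of $f$ if $f-g$ is convex. A non-affine convex function $f$ is *indecomposable* if each of its summands is a multiple of $f$ plus an affine function.

A sum of two convex functions is affine on a convex set only if both are. So $\mathcal K(f)$ contains, up to affine functions, all the summands of its members. It is therefore a closed face of the cone of convex functions modulo affine functions. Its indecomposable members are the generators of its extreme rays.

**Proposition 4.1**

(i) *Every finite-valued quasipolyhedral function on $\mathbb R^n$ is an affine function plus an integral of indecomposable quasipolyhedral functions.*

(ii) *Some co-finite quasipolyhedral function on $\mathbb R^2$ is not the sum of any pointwise convergent series of indecomposable or affine functions.*

(iii) *There are two co-finite quasipolyhedral functions on $\mathbb R^2$ with the same cells, exactly one of which is indecomposable.*

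*Proof.* (i) We use Choquet's method of caps [13]. Identify $\mathcal K(f)$ with a closed cone $K\subset\mathbb R_+^{\mathbb N}$, and let $x$ represent $f$. Choose $\varepsilon_i>0$ with $\sum_i\varepsilon_ix_i\le1$. The set $\{y\in K\mid\sum_i\varepsilon_iy_i\le1\}$ is compact, convex and metrizable, and its non-zero extreme points lie on extreme rays of $K$. By Choquet's theorem, $x$ is the barycentre of a probability measure on its extreme points. Evaluation at a point of $\mathbb R^n$ is continuous and linear on $K$, which gives the assertion.

(ii) Let $K$ be the cone of sequences $(\int\theta^{i-1}d\mu(\theta))_{i\in\mathbb N}$, where $\mu$ ranges over the finite non-negative Borel measures on $[0,1]$. It has a compact base, so it is closed. The moments determine $\mu$, and the extreme rays come from point masses.

Apply Theorem 3.1, and let $g$ be the function corresponding to Lebesgue measure. If $g=\sum_kg_k$ pointwise with each $g_k$ convex, then each $g_k$ is a summand of $g$. We may subtract from $g_k$ its affine expression on $\Delta_0$, since these expressions add up to zero. The series then converges in the type cone. If all its non-zero terms were indecomposable, Lebesgue measure would be a countable sum of point masses.

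(iii) Take a disc in Corollary 3.1. Each of the countably many edge weights is a non-zero, non-negative linear functional on the cone over the disc. It therefore vanishes on at most one extreme ray. Some extreme ray thus consists of positive stresses, and gives an indecomposable lifting. An interior point of the cone gives a decomposable lifting of the same tessellation. Both have $x_1>0$, so both are co-finite. ■

## 5. Triangulations and systems of strict inequalities

In the square $[0,12]^2$ we name the corners and the midpoints of the sides:

$$A=(0,0),\quad B=(12,0),\quad C=(12,12),\quad D=(0,12),$$
$$W=(0,6),\quad E=(12,6),\quad S=(6,0),\quad N=(6,12).$$

Each row of the following table defines a triangulation of the square, called a *tile*. It is obtained by drawing the listed segments and making their crossing points vertices. The midpoints that are used are the *ports* of the tile. The last column is explained below.

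| Tile | Segments | Named points | Relation |
|---|---|---|---|
| blank | $AC$ | | none |
| terminal | $WB,\ WC$ | | none |
| straight | $WE,\ AE,\ DE$ | | $\varphi_W<\varphi_E$ |
| turn | $WN,\ AN,\ AC$ | | $\varphi_W<\varphi_N$ |
| sum | $WN,\ EN,\ AN,\ BN$ | | $\varphi_W+\varphi_E<\varphi_N$ |
| split | $SW,\ SE,\ WE,\ WC,\ ED$ | | $\varphi_S<\varphi_W+\varphi_E$ |
| fork | $SV,\ AE,\ BW,\ WE,\ WC,\ ED$ | $V=(6,3)$ | $\varphi_S<\varphi_W,\ \varphi_S<\varphi_E$ |
| maximum | $WV,\ EV,\ VN,\ AN,\ BN,\ AV,\ BV,\ DP,\ CQ$ | $V=(6,9)$, $P=(4,8)$, $Q=(8,8)$ | $\varphi_W<\varphi_N,\ \varphi_E<\varphi_N$ |
| crossing | $WE,\ SN,\ AN,\ AE,\ NE,\ AV,\ DP,\ BQ$ | $V=(6,6)$, $P=(3,6)$, $Q=(6,3)$ | $\varphi_W<\varphi_E,\ \varphi_S<\varphi_N$ |

Rotations and reflections of the non-blank tiles are also allowed.

A *local stress* assigns positive weights to the edges not on the boundary of the square, subject to (2) at the interior vertices only. Its *flux* $\varphi_\pi>0$ at a port $\pi$ is the inward normal component of the sum of the forces at $\pi$. Ports on the smaller side of a relation are *inputs*, and those on the larger side are *outputs*. The port of a terminal may serve as either.

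**Lemma 5.1** *Positive numbers attached to the ports of a tile are the fluxes of a local stress if and only if they satisfy the relation in the table.*

*Proof.* Write the force of an edge $XY$ as $\tau_{XY}$ times the primitive integer vector in its direction. Where just two segments cross, (2) says that each has the same coefficient on both halves.

For the terminal, $\varphi_W=2\tau_{WB}+2\tau_{WC}$. For the straight, turn and sum tiles we have, respectively,

$$\varphi_E=\varphi_W+2\tau_{AE}+2\tau_{DE},\qquad\varphi_N=\varphi_W+2\tau_{AN},$$
$$\varphi_N=\varphi_W+\varphi_E+2\tau_{AN}+2\tau_{BN}.$$

The quantities on the right are independent positive parameters, so these cases follow.

For the split,

$$\varphi_S=\tau_{SW}+\tau_{SE},\quad\varphi_W=\tau_{SW}+\tau_{WE}+2\tau_{WC},\quad\varphi_E=\tau_{SE}+\tau_{WE}+2\tau_{ED}.$$

The relation is necessary. If it holds, divide $\varphi_S$ into positive parts $\tau_{SW}<\varphi_W$ and $\tau_{SE}<\varphi_E$. Then take $\tau_{WE}$ small and solve for $\tau_{WC}$ and $\tau_{ED}$.

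For the fork, equilibrium at $V$ reads $\tau_{VE}-\tau_{AV}=\tau_{VW}-\tau_{BV}=\varphi_S/2$. Hence

$$\varphi_E=\varphi_S+2\tau_{AV}+\tau_{WE}+2\tau_{ED},\qquad\varphi_W=\varphi_S+2\tau_{BV}+\tau_{WE}+2\tau_{WC}.$$

This gives necessity. For sufficiency take $\tau_{AV},\tau_{BV},\tau_{WE}$ small and solve for $\tau_{ED}$ and $\tau_{WC}$.

For the maximum, $\varphi_W=2\tau_{WP}$ and $\varphi_N=\tau_{VN}+2\tau_{PN}+2\tau_{QN}$. Equilibrium at $P$ reads

$$\tau_{PV}=\tau_{WP}+\tau_{DP},\qquad\tau_{AP}=\tau_{PN}+\tau_{DP},$$

and symmetrically at $Q$. At $V$ it reads

$$\tau_{PV}+\tau_{AV}=\tau_{QV}+\tau_{BV},\qquad\tau_{VN}=\tau_{PV}+\tau_{QV}+3\tau_{AV}+3\tau_{BV}.$$

Thus $\varphi_N>\tau_{VN}>2(\tau_{PV}+\tau_{AV})>\varphi_W$, and likewise $\varphi_N>\varphi_E$. Conversely, choose $\mu$ with $\max\{\varphi_W,\varphi_E\}<\mu<\varphi_N$, and set

$$\tau_{PV}=\tau_{QV}=\mu/2,\qquad\tau_{AV}=\tau_{BV}=\tau_{PN}=\tau_{QN}=(\varphi_N-\mu)/10.$$

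The equations then give positive values to the remaining coefficients, with the required fluxes.

For the crossing, equilibrium at $P$ gives $\tau_{PV}=\varphi_W+2\tau_{DP}$ and $\tau_{AP}=\tau_{PN}+\tau_{DP}$. Horizontal equilibrium at $V$ gives $\tau_{VE}=\tau_{PV}+\tau_{AV}$. The other three equations follow by reflection in $AC$. Therefore

$$\varphi_E=\varphi_W+2\tau_{DP}+\tau_{AV}+\tau_{NE}+2\tau_{QE},$$
$$\varphi_N=\varphi_S+2\tau_{BQ}+\tau_{AV}+\tau_{NE}+2\tau_{PN}.$$

The quantities on the right are again independent positive parameters. For sufficiency take $\tau_{DP},\tau_{BQ},\tau_{AV},\tau_{NE}$ small and solve for $\tau_{QE}$ and $\tau_{PN}$. ■

Let $\mathcal X$ be the set of ways of placing a tile on each square $12z+[0,12]^2$, $z\in\mathbb Z^2$, so that ports meet ports. It is a closed subset of a countable product of finite sets, hence a compact metrizable space. Each $\mathcal T\in\mathcal X$ is a triangulation of $\mathbb R^2$ with integer vertices, and only finitely many triangles occur up to translation.

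Given a positive stress on $\mathcal T$, the two tiles sharing a port have the same flux there. This is the normal component of (2).

**Lemma 5.2** *Suppose that each row and column of $\mathcal T\in\mathcal X$ contains finitely many non-blank tiles. Positive numbers attached to the ports are the fluxes of a positive stress on $\mathcal T$ if and only if they satisfy the relations of all the tiles.*

*Proof.* Necessity follows from Lemma 5.1. For sufficiency, choose local stresses with the given fluxes, using weight $1$ on the diagonal of every blank tile. It remains to assign weights to the edges on the grid lines.

At a port, the sum of the forces already assigned is parallel to the grid line. At a corner, split that sum into its horizontal and vertical parts. Both vanish when the four adjacent tiles are blank. Each grid line therefore has to balance finitely many non-zero forces parallel to itself. Equation (2) determines its weights up to an additive constant, and a large constant makes them all positive. ■

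**Definition 5.1** A *locally finite strict system* consists of countably many inequalities $L_r(x)<R_r(x)$ in countably many positive unknowns $x_i$. Each side is a non-empty finite sum of unknowns, with repetitions allowed, and each unknown occurs finitely many times in the whole system.

**Theorem 5.1** *For every locally finite strict system there are $\mathcal T\in\mathcal X$ and ports $\pi_i$ such that the solutions are exactly the vectors $(\varphi_{\pi_i})_i$ given by the positive stresses on $\mathcal T$. In particular, the system is consistent if and only if $\mathcal T$ is regular.*

*Proof. Step 1: a circuit.* We first arrange tiles abstractly, calling them *gates*, and join outputs to inputs by *wires*. A wire requires the value at its start to be smaller than the value at its end.

The *block* of an unknown $x_i$ is built around a straight gate with input $\pi_i$. Its output feeds a binary tree of forks, with one free output for each occurrence of $x_i$ on a left-hand side. Its input is fed by a binary tree of maximum gates, with one free input for each occurrence on a right-hand side. For a single occurrence the tree is empty and the port of the straight gate is the free one. For no occurrence we attach a terminal.

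The block of inequality $r$ is also built around a straight gate. It is preceded by a tree of sums, with one free input for each term of $L_r$. It is followed by a tree of splits, with one free output for each term of $R_r$. Finally, we join by a wire the two free ports belonging to each occurrence.

Suppose that positive values satisfy all the relations, and put $x_i=\varphi_{\pi_i}$. In block $i$, the free outputs exceed $x_i$ and the free inputs are at most $x_i$. In block $r$, the sum of the free inputs is smaller than the sum of the free outputs. Hence $L_r(x)<R_r(x)$.

Conversely, let $x$ be a solution. Give the provisional value $x_i$ to all the ports of block $i$. Give to each port of block $r$ the corresponding partial sum of $L_r(x)$ or $R_r(x)$. Every relation then holds with equality, except at the straight gate of block $r$, where the values are $L_r(x)<R_r(x)$.

Choose $\varepsilon_r\in\,]0,1[$ with $(1+\varepsilon_r)L_r(x)<(1-\varepsilon_r)R_r(x)$. Multiply the provisional values by positive factors as follows:

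- In block $r$, up to the input of its straight gate, use factors in $]1+\varepsilon_r/2,\,1+\varepsilon_r[$.
- In the rest of block $r$, use factors in $]1-\varepsilon_r,\,1-\varepsilon_r/2[$.
- In block $i$, use the factor $1$ at $\pi_i$, and elsewhere factors within $\varepsilon_r/2$ of $1$ for each of the finitely many $r$ involving $x_i$.

Each of these parts is finite and acyclic, so its factors can be chosen strictly increasing along gates and wires. They then also increase along the wires between blocks. All the relations now hold strictly, and $\varphi_{\pi_i}=x_i$.

*Step 2: drawing the circuit.* Number the gates block by block, and put gate $k$ on the square with index $(5k,5k)$. Reserve columns $5k-1$ and $5k+1$ for its ports $W$ and $E$, and rows $5k-1$ and $5k+1$ for its ports $S$ and $N$.

A wire leaves its output into the adjacent square and turns onto the line reserved for that port. It reaches its input in the same way. If the two reserved lines are perpendicular, it turns where they meet. If they are parallel, it passes from one to the other along a perpendicular line of index $5k+2$ or $5k+3$, where $k$ is its starting gate. A gate has at most two outputs, so different wires can be given different lines.

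Two wires then share a square only when both go straight through it in perpendicular directions. Put a suitably oriented crossing on each such square. Put straight and turn tiles on the other squares of the wires, and blank tiles on all unused squares. The relations along a wire form a finite chain of strict inequalities, so they amount to the requirement of Step 1.

A wire between gates $k$ and $k'$ is finite and uses only squares with both indices at least $5\min\{k,k'\}-1$. Each row and column therefore contains finitely many non-blank tiles, and Lemma 5.2 completes the proof. ■

## 6. Recognition of locally polyhedral representations

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of the product with another Polish space. It is *complete analytic* if, in addition, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map. A complete analytic set is not Borel, and its complement is not analytic [8, Section 14].

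A *tree* is a set $\Theta$ of finite sequences of natural numbers that is closed under taking initial segments. An *infinite branch* is an infinite sequence whose finite initial segments all lie in $\Theta$. In the space of trees, with the product topology, those having an infinite branch form a complete analytic set [8, Theorem 27.1].

For a finite sequence $\alpha$, let $\alpha i$ be the sequence obtained by appending $i$. For a non-empty sequence $s$, let $s^+$ be obtained by raising its last entry by one. Fix an enumeration $s(1),s(2),\dots$ of the non-empty finite sequences.

Given a tree $\Theta$, put $\chi_s=1$ if $s\in\Theta$ and $\chi_s=0$ otherwise. Consider the following locally finite strict system in the unknowns $u_s,\lambda_s,m_s,z_k$, where $s$ ranges over all non-empty finite sequences and $k\in\mathbb N$:

$$u_s<u_{s^+}+\lambda_s+\chi_su_{s1},\tag{4}$$
$$u_s+m_{s^+}<m_s,\tag{5}$$
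$$\lambda_{s(k)}+z_{k+1}<z_k,\qquad z_1<u_{(1)}.\tag{6}$$

**Lemma 6.1** *The system (4)–(6) has a positive solution if and only if $\Theta$ has an infinite branch.*

*Proof.* Fix positive $u$ and $\lambda$. Then (5) has a positive solution $m$ if and only if $\sum_iu_{\alpha i}<\infty$ for every finite sequence $\alpha$. Likewise, (6) has a positive solution $z$ if and only if $\sum_s\lambda_s<u_{(1)}$. In both cases necessity follows by telescoping. For sufficiency, take the tails of the series and add a small strictly decreasing positive sequence.

Suppose that there is a solution. Let $\Lambda_\alpha$ be the sum of the $\lambda_s$ over the proper extensions $s$ of $\alpha$, and call $\alpha$ *heavy* if $u_{\alpha1}>\Lambda_\alpha$. The empty sequence is heavy. Since $u_{\alpha i}\to0$ as $i\to\infty$, summing (4) over $s=\alpha i$ gives

$$u_{\alpha1}\le\sum_i\lambda_{\alpha i}+\sum_{i:\,\alpha i\in\Theta}u_{\alpha i1}.$$

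On the other hand, $\Lambda_\alpha=\sum_i(\lambda_{\alpha i}+\Lambda_{\alpha i})$. So if $\alpha$ is heavy, some $\alpha i\in\Theta$ is heavy. Iterating, we obtain an infinite branch.

Conversely, let $(\beta_1,\beta_2,\dots)$ be an infinite branch. Put $v_s=1$ if $s=(\beta_1,\dots,\beta_{k-1},i)$ for some $k\ge1$ and $i\le\beta_k$, and $v_s=0$ otherwise. Then $v_s\le v_{s^+}+\chi_sv_{s1}$ for all $s$.

Choose $\lambda_s>0$ with $\sum_s\lambda_s<1$, and set $u_s=v_s+\lambda_s$. Then (4) holds, all the sums $\sum_iu_{\alpha i}$ are finite, and $\sum_s\lambda_s<1<u_{(1)}$. ■

**Theorem 6.1** *The set $\mathcal R$ of regular triangulations in $\mathcal X$ is complete analytic. Every member of $\mathcal R$ has a co-finite lifting.*

*Proof.* Consider the pairs $(\mathcal T,b)\in\mathcal X\times\mathbb R^{\mathbb Z^2}$ such that the piecewise affine interpolation of $b$ on $\mathcal T$ is strictly convex across each edge. They form a countable intersection of open sets, and $\mathcal R$ is its projection. So $\mathcal R$ is analytic.

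Let $\mathcal T_\Theta$ be the triangulation given by Theorem 5.1 for the system (4)–(6). We list the blocks in an order independent of $\Theta$ and make all other choices by fixed rules. The tile on a given square is determined by finitely many gates and the wires attached to them. These depend on finitely many of the numbers $\chi_s$. Thus $\Theta\mapsto\mathcal T_\Theta$ is continuous. By Lemma 6.1, $\mathcal T_\Theta\in\mathcal R$ exactly when $\Theta$ has an infinite branch, which proves completeness.

Finally, let $q$ be the piecewise affine interpolation of $\xi^2$ on $12\mathbb Z$. Every $\mathcal T\in\mathcal X$ contains the grid lines. So adding $q(\xi)+q(\eta)$ to a lifting gives a co-finite lifting. ■

**Corollary 6.1**

(i) *Some non-regular triangulation in $\mathcal X$ agrees with a regular one on each bounded region.*

(ii) *There is no Polish space $Y$ with a Borel set $\mathcal B\subset\mathcal X\times Y$ such that, for every $\mathcal T\in\mathcal X$, exactly one of the following holds: $\mathcal T$ is regular, or $(\mathcal T,y)\in\mathcal B$ for some $y\in Y$.*

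*Proof.* The set $\mathcal R$ is not closed, and its complement is not analytic. ■

Part (ii) excludes finite Farkas multipliers. It also excludes infinite sequences of multipliers, Radon measures, and the sequences of approximate certificates used in asymptotic forms of Farkas' lemma.

We now state the result in terms of representations. For a system (1) representing a function $g$, the active index set at $x$ is

$$T(x)=\{t\in T\mid g(x)=\langle a_t,x\rangle-b_t\}.$$

We use two results of [6]. If the representation is LOP, then $\partial g(x)=\operatorname{conv}\{a_t,\ t\in T(x)\}$ [6, Proposition 3.2 and Section 4]. If $f$ is finite-valued, co-finite and quasipolyhedral, then so is its conjugate $f^*$, and the extreme points $(a_t,b_t)$ of $\operatorname{epi}f$ give a LOP representation of $f^*$ [6, Proposition 5.2 and Corollary 5.1].

**Proposition 6.1** *Let $\mathcal T\in\mathcal X$ have vertices $a_t$, $t\in T$. The following statements are equivalent:*

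(i) *$\mathcal T$ is regular.*

(ii) *There are numbers $b_t$ such that (1) is a LOP representation of a finite-valued convex function on $\mathbb R^2$, and the three indices of each triangle form an active index set.*

*Consequently, Theorem 6.1 and Corollary 6.1 also hold for property (ii).*

*Proof.* Assume (i), take a co-finite lifting $f$, and put $b_t=f(a_t)$. The points $(a_t,b_t)$ are the extreme points of $\operatorname{epi}f$, so (1) is a LOP representation of $f^*$. Let $x$ be the gradient of $f$ on a triangle $\Delta$. Then $f(a)+f^*(x)=\langle a,x\rangle$ exactly for $a\in\Delta$. So $T(x)$ consists of the indices of the vertices of $\Delta$.

Assume (ii), and let $g$ be the function represented. Each triangle $\Delta$ equals $\partial g(x)$ for some $x$. Hence $\Delta$ is the set where $g^*$ coincides with its affine minorant $\langle\cdot,x\rangle-g(x)$. Thus $g^*$ is finite-valued and is a lifting of $\mathcal T$. ■

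**Remark 6.1** The map $\Theta\mapsto\mathcal T_\Theta$ is computable. The fluxes are rational linear combinations of the values of a lifting at the vertices, and the proof of Lemma 6.1 defines a branch arithmetically from them. By a theorem of Kleene, some computable tree has an infinite branch but no hyperarithmetical one [15, Chapter 16]. Hence there is a computable regular triangulation in $\mathcal X$ none of whose liftings has a computable, or even hyperarithmetical, sequence of values at the vertices.

## References

[1] Anderson, E.J., Goberna, M.A. and López, M.A., 1998, Locally polyhedral linear inequality systems, *Linear Algebra Appl.*, **270**, 231–253.

[2] Aurenhammer, F., 1987, A criterion for the affine equivalence of cell complexes in $\mathbb R^d$ and convex polyhedra in $\mathbb R^{d+1}$, *Discrete Comput. Geom.*, **2**, 49–64.

[3] Bouchitté, G., Mattei, O., Milton, G.W. and Seppecher, P., 2019, On the forces that cable webs under tension can support and how to design cable webs to channel stresses, *Proc. R. Soc. A*, **475**, 20180781.

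[4] Bronshtein, E.M., 1978, Extremal convex functions, *Siberian Math. J.*, **19**, 6–12.

[5] De Loera, J.A., Rambau, J. and Santos, F., 2010, *Triangulations: Structures for Algorithms and Applications* (Berlin: Springer).

[6] Fajardo, M.D., López, M.A. and Puente, R., 2008, Linear representations and quasipolyhedrality of a finite-valued convex function, *Optimization*, **57**, 215–237.

[7] Johansen, S., 1974, The extremal convex functions, *Math. Scand.*, **34**, 61–68.

[8] Kechris, A.S., 1995, *Classical Descriptive Set Theory* (New York: Springer).

[9] Klee, V., 1959, Some characterizations of convex polyhedra, *Acta Math.*, **102**, 79–107.

[10] Lautensack, C. and Zuyev, S., 2008, Random Laguerre tessellations, *Adv. Appl. Probab.*, **40**, 630–650.

[11] Maxwell, J.C., 1864, On reciprocal figures and diagrams of forces, *Philos. Mag.*, **27**, 250–261.

[12] McMullen, P., 1973, Representations of polytopes and polyhedral sets, *Geom. Dedicata*, **2**, 83–99.

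[13] Phelps, R.R., 2001, *Lectures on Choquet's Theorem*, 2nd edn (Berlin: Springer).

[14] Richter-Gebert, J. and Ziegler, G.M., 1995, Realization spaces of 4-polytopes are universal, *Bull. Amer. Math. Soc.*, **32**, 403–412.

[15] Rogers, H., 1967, *Theory of Recursive Functions and Effective Computability* (New York: McGraw-Hill).

[16] Rybnikov, K., 1999, Stresses and liftings of cell-complexes, *Discrete Comput. Geom.*, **21**, 481–517.
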